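\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Brenier map minimizes the nuclear norm of the Jacobian:\\ a Gaussian rearrangement inequality with a sharp guarantee for learned transport maps}
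\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} We prove that, among all maps sending a standard Gaussian to a given distribution with finite second moment, the Brenier map minimizes the average nuclear norm of the Jacobian. For scalar maps this is the Gaussian isoperimetric inequality. For maps onto the vertices of a regular simplex it is the Gaussian multi-bubble inequality of Milman and Neeman, which we thereby reprove in a few pages and extend to all Euclidean surface tensions. The theorem has two consequences for neural optimal transport. It bounds the excess transport cost of an arbitrary network by an average of its Jacobians, with a sharp dimension-free constant, for every strongly log-concave source. It also gives an exact objective of DPOT type that contains no transport cost.

\section{Introduction}

Neural networks are widely used to compute optimal transport (OT) maps from samples, in tasks ranging from Bayesian sampling to color transfer. Infinitely many maps reproduce the same target distribution. One therefore needs a principle that singles out the optimal one, and a way to check how nearly a trained network obeys it.

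For probability measures $\mu,\nu$ on $\R^n$, the quadratic Monge problem is to minimize
\begin{equation}\label{monge}
I_\mu(T)=\frac12\int|x-T(x)|^2\ud\mu(x)\qquad\text{subject to } T_\sharp\mu=\nu .
\end{equation}
Its solution $\bar T$ is the Brenier map \cite{Brenier}. Three lines of earlier work lead to our result.

\noindent\textsl{Penalized objectives and their error bounds.}
Optimality can be imposed by restricting the model to gradients of convex functions \cite{Makkuva,DLV}, or through the loss. The DPOT method of Li, Wang and Wang \cite{DPOT} takes the second route. It adds the transport cost to the DeepParticle loss \cite{DP}, and the resulting objective
\begin{equation}\label{dpot}
P(T)=\lambda I_\mu(T)^{1/2}+W_2(T_\sharp\mu,\nu)
\end{equation}
is minimized exactly by $\bar T$ for every $\lambda\in(0,1)$. Their error bound assumes that the generated law is regular. It involves the fit $W_2(T_\sharp\mu,\nu)$ and a form of the Monge gap \cite{UC}, which is the amount by which $T$ costs more than the best map with the same output law. Evaluating this gap is another OT problem, and its empirical version suffers from the curse of dimension.

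\noindent\textsl{Local conditions on the Jacobian.}
On a convex domain, a map is optimal exactly when its Jacobian is symmetric and positive semidefinite. Jacobians of networks are easy to sample, so one would like a quantitative form of this fact. For coordinatewise monotonicity of scalar functions, estimates of this kind are called directed Poincar\'e inequalities \cite{FP}. Separately, the nuclear norm of the Jacobian has been used as a regularizer that promotes low rank \cite{SS}.

\noindent\textsl{Gaussian rearrangement.}
Half-spaces minimize Gaussian perimeter at given volume \cite{ST,Borell}. Equivalently, monotone rearrangement does not increase the Gaussian total variation of a scalar function \cite{Ehrhard}. The Brenier map is the monotone rearrangement of a vector-valued function \cite{Brenier}, but we know of no general inequality of this type for it. The closest result is the theorem of Milman and Neeman \cite{MN} that simplicial clusters minimize Gaussian perimeter among partitions of $\R^n$ into at most $n+1$ cells of given volumes. Its proof rests on the regularity theory of minimizing clusters.
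\medskip

\textbf{In this paper,} we prove the vector-valued inequality. If $T:\R^n\to\R^d$ sends the standard Gaussian measure $\gamma_n$ to $\nu$, and $\bar T$ is the Brenier map from $\gamma_d$ to $\nu$, then
\begin{equation}\label{intro-main}
\int\|\nabla\bar T\|_*\ud\gamma_d\le\int\|\nabla T\|_*\ud\gamma_n ,
\end{equation}
where $\|\cdot\|_*$ is the sum of the singular values (Theorem~\ref{thm:main}). The maps may have jumps, and $\nu$ may be singular. We draw three consequences.

First, the transport cost in \eqref{dpot} can be replaced by a penalty on the Jacobian alone. For a Gaussian source the new objective is again exact. For regular targets its minimizers are precisely the maps $\bar T\circ O$ with $O$ orthogonal (Theorem~\ref{thm:cons}).

Second, the Monge gap is controlled by local information. For every $\alpha$-strongly log-concave source and every locally Lipschitz $T\in L^2(\mu)$,
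\begin{equation}\label{intro-gap}
I_\mu(T)-W_2^2(\mu,T_\sharp\mu)\le\frac1\alpha\int\big(\|\nabla T\|_*-\dv T\big)\ud\mu ,
\end{equation}
and the constant is sharp (Theorem~\ref{thm:gap}). The right side vanishes for optimal maps and is a plain Monte Carlo average. It leads to an error bound that assumes no regularity of the generated law (Theorem~\ref{thm:conv}).

Third, Laguerre partitions solve the Gaussian multi-bubble problem whenever the surface tensions are distances between points of the ambient space, for any number of cells (Corollary~\ref{cor:bubble}). Equal tensions give the inequality of \cite{MN}. No regularity theory for minimizers is used.
\medskip

Section~\ref{sec:pre} collects the background. Section~\ref{sec:main} proves \eqref{intro-main}, and Section~\ref{sec:learn} derives the guarantees for learned maps. Section~\ref{sec:ex} treats examples, including the multi-bubble problem, and Section~\ref{sec:end} lists what remains open. The equality case is proved in Appendix~\ref{app}.

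\paragraph{General notations}
We write $\gamma_n$ for the standard Gaussian measure on $\R^n$ and for its density, and $\mathcal P_2(\R^d)$ for the probability measures with finite second moment. For matrices and tensors, $\|\cdot\|$ is the Frobenius norm. The Jacobian $\nabla T$ of $T:\R^n\to\R^d$ is a $d\times n$ matrix. In any dimension, $\chi_R$ is a smooth cutoff with values in $[0,1]$, nondecreasing in $R$, equal to $1$ on $\{|y|\le R\}$ and to $0$ on $\{|y|\ge2R\}$, with $|\nabla\chi_R|\le2/R$.

\section{Preliminaries}\label{sec:pre}

Let $\Gamma(\mu,\nu)$ be the set of couplings of $\mu$ and $\nu$. We keep the normalization of \cite{DPOT},
\[
W_2^2(\mu,\nu)=\min_{\pi\in\Gamma(\mu,\nu)}\frac12\int|x-y|^2\ud\pi .
\]

\begin{proposition}[Brenier \cite{Brenier}; Theorem 2.12 in \cite{Villani}]\label{prop:brenier}
If $\mu,\nu\in\mathcal P_2(\R^d)$ and $\mu$ has a density, the optimal coupling is unique. It is induced by a map $\bar T=\nabla\psi$ with $\psi$ convex, and $\bar T$ is the $\mu$-a.e.\ unique gradient of a convex function that sends $\mu$ to $\nu$.
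\end{proposition}

The \emph{maximal correlation} of $\nu\in\mathcal P_2(\R^d)$ with the Gaussian is
\[
\cC(\nu)=\max_{\pi\in\Gamma(\gamma_d,\nu)}\int g\cdot y\ud\pi(g,y)=\int g\cdot\bar T(g)\ud\gamma_d(g),
\]
where $\bar T$ is the Brenier map from $\gamma_d$ to $\nu$. Gluing couplings and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{lip}
|\cC(\nu)-\cC(\nu')|\le\sqrt{2d}\,W_2(\nu,\nu').
\end{equation}

For $T\in BV_{\rm loc}(\R^n;\R^d)$, let $\|DT\|_*$ be the variation measure of the distributional Jacobian with respect to the nuclear norm. The \emph{nuclear variation} of $T$ is
\[
\cN(T)=\int\gamma_n(x)\ud\|DT\|_*(x).
\]
It equals $\int\|\nabla T\|_*\ud\gamma_n$ when $T\in W^{1,1}_{\rm loc}$.

\begin{lemma}\label{lem:brenier}
The Brenier map $\bar T$ from $\gamma_d$ to $\nu\in\mathcal P_2(\R^d)$ satisfies $\cN(\bar T)=\cC(\nu)$.
\end{lemma}
\begin{proof}
The potential $\psi$ is convex and finite almost everywhere, hence everywhere. So $D\bar T$ is a measure with positive semidefinite values, and $\|D\bar T\|_*=\dv\bar T$. Let $R\to\infty$ in the identity
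$\int\chi_R\gamma_d\ud(\dv\bar T)=\int\bar T\cdot(g\chi_R-\nabla\chi_R)\ud\gamma_d$.
\end{proof}

We use two standard facts of Gaussian analysis \cite{BGL}. The Poincar\'e inequality states that $\Var_{\gamma_n}(f)\le\int|\nabla f|^2\ud\gamma_n$, with equality only for affine $f$. Next, let $f$ be smooth, bounded and bounded away from zero, with bounded derivatives. Its evolution under the Ornstein--Uhlenbeck flow $\partial_tf=\Delta f-x\cdot\nabla f$ keeps these properties and its mean, and
\begin{equation}\label{ou}
\begin{gathered}
\frac{\mathrm d}{\mathrm dt}\int\frac{f^2}2\ud\gamma_n=-\int|\nabla f|^2\ud\gamma_n,\qquad
\frac{\mathrm d}{\mathrm dt}\int f\log f\ud\gamma_n=-\int\frac{|\nabla f|^2}f\ud\gamma_n,\\
\frac{\mathrm d}{\mathrm dt}\int\frac{|\nabla f|^2}{2f}\ud\gamma_n=-\int\Big(f\|\nabla^2\log f\|^2+\frac{|\nabla f|^2}f\Big)\ud\gamma_n .
\end{gathered}
\end{equation}
The first identity does not need positivity. The last is the Bakry--\'Emery formula.

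\section{The rearrangement inequality}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $n,d\ge1$, let $T\in L^2(\gamma_n;\R^d)\cap BV_{\rm loc}$, and let $\bar T$ be the Brenier map from $\gamma_d$ to $T_\sharp\gamma_n$. Then
\[
\cN(T)\ge\cC(T_\sharp\gamma_n)=\cN(\bar T).
\]
\end{theorem}

Section~\ref{sec:soft} proves a smooth version for random assignments to finitely many points. Section~\ref{sec:limit} passes from these to maps.

\subsection{An inequality for soft partitions}\label{sec:soft}

Fix distinct points $q_1,\dots,q_k\in\R^d$ with $k\ge2$, and positive weights $w_j$ with sum $1$. Put $\nu=\sum_jw_j\delta_{q_j}$ and $\rho=\max_{j,l}|q_j-q_l|$.

\begin{definition}
A \emph{soft partition} is a smooth map $p:\R^n\to\R^k$, in any dimension $n\ge1$, with bounded derivatives of all orders, such that $\sum_jp_j=1$, $\inf p_j>0$ and $\int p_j\ud\gamma_n=w_j$ for all $j$. With it we associate the functions
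\[
u_j=\log p_j,\qquad \bar q=\sum_jp_jq_j,\qquad a_j=q_j-\bar q,\qquad U=\sum_jp_j\,a_ja_j^{\top}
\]
and the energy
\begin{equation}\label{energy}
\cE(p)=\int\Big(\frac12\sum_jp_j|\nabla u_j|^2+\frac12\Tr U-\sum_jp_j\log p_j\Big)\ud\gamma_n .
\end{equation}
\end{definition}

Think of $p_j(x)$ as the probability that $x$ is sent to $q_j$. The three terms of \eqref{energy} measure the Fisher information, the variance and the entropy of this assignment. All three are nonnegative, and $|a_j|\le\rho$.

\begin{proposition}\label{prop:soft}
Every soft partition satisfies $\cE(p)\ge\cC(\nu)$.
\end{proposition}

Let $\cE_*$ be the infimum of $\cE$ over soft partitions \emph{of all dimensions}. A near-minimizer can be improved neither by smoothing nor by the use of new coordinates. The rates at which these two operations lower the energy add up to a sum of squares,
\begin{equation}\label{remainder}
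\mathsf S(p)=\int\sum_{j,l}p_jp_l\Big[\big(\nabla u_j\cdot\nabla u_l-a_j\cdot a_l\big)^2+\frac12\|\nabla^2(u_j-u_l)\|^2\Big]\ud\gamma_n .
\end{equation}
Proposition~\ref{prop:soft} follows at once from the next two lemmas.

\begin{lemma}\label{lem:moves}
There is a sequence of soft partitions along which $\cE(p)\to\cE_*$ and $\mathsf S(p)\to0$.
\end{lemma}
\begin{proof}
Define
\[
\mathsf A(p)=\int\Big(\|\nabla\bar q\|^2-\sum_jp_j\|\nabla^2u_j\|^2\Big)\ud\gamma_n,\qquad
\mathsf B(p)=\int\big(\|\nabla\bar q\|^2-\|U\|^2\big)\ud\gamma_n .
\]

\emph{Step 1: smoothing.} Let every $p_j$ follow the Ornstein--Uhlenbeck flow. This preserves soft partitions, and $\bar q$ follows the same flow. Since $\Tr U=\sum_jp_j|q_j|^2-|\bar q|^2$, the identities \eqref{ou} give
\[
\frac{\mathrm d}{\mathrm dt}\cE(p)=\mathsf A(p).
\]
Start from a soft partition with $\cE\le\cE_*+\eta$, and stop at the first time at which $\mathsf A\ge-\eta$. This time is finite because $\cE\ge0$, and the energy does not increase before it. Letting $\eta\to0$, we obtain a sequence with
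\begin{equation}\label{seqA}
\cE(p)\to\cE_*,\qquad\liminf\mathsf A(p)\ge0 .
\end{equation}

\emph{Step 2: new coordinates.} Fix $\omega>0$. For $\xi\in\R^d$ let $\theta(\xi)=(\omega^{-1}\sin\omega\xi_i)_{i\le d}$, and put
\[
s_0=\int\theta_1^2\ud\gamma_d,\qquad s_1=\int\cos^2(\omega\xi_1)\ud\gamma_d .
\]
Both numbers tend to $1$ as $\omega\to0$. For $0<t\le\min\{1,\omega/(2\rho\sqrt d)\}$ define
\[
\tilde p_j(x,\xi)=p_j(x)(1+z_j),\qquad z_j=t\,a_j(x)\cdot\theta(\xi).
\]
We have $|z_j|\le\frac12$ and $\sum_jp_jz_j=0$, and $z_j$ has mean zero in $\xi$. Hence $\tilde p$ is a soft partition on $\R^{n+d}$.

We compute its energy term by term. Here $\E_\xi$ denotes integration against $\gamma_d$, and the implied constants depend only on $\omega,\rho,d$. The vector $\nabla_xz_j=-t(\nabla\bar q)^{\top}\theta$ does not depend on $j$, and $\sum_j\nabla p_j=0$. So the cross terms cancel in
\[
\sum_j\frac{|\nabla_x\tilde p_j|^2}{\tilde p_j}=\sum_j\tilde p_j|\nabla u_j|^2+t^2|(\nabla\bar q)^{\top}\theta|^2\sum_j\frac{p_j}{1+z_j}.
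\]
We also use $\sum_j\tilde p_jq_j=\bar q+tU\theta$ and $(1+z)\log(1+z)=z+z^2/2+O(|z|^3)$. With $\tilde U$ the matrix associated with $\tilde p$, the results are
\begin{align*}
\E_\xi\sum_j|\nabla_x\tilde p_j|^2/\tilde p_j&=\sum_jp_j|\nabla u_j|^2+t^2(s_0+O(t))\|\nabla\bar q\|^2,\\
\E_\xi\sum_j|\nabla_\xi\tilde p_j|^2/\tilde p_j&=t^2s_1\Tr U+O(t^3),\\
\E_\xi\Tr\tilde U&=\Tr U-t^2s_0\|U\|^2,\\
-\E_\xi\sum_j\tilde p_j\log\tilde p_j&=-\sum_jp_j\log p_j-\tfrac12t^2s_0\Tr U+O(t^3).
\end{align*}
Moreover $\nabla\bar q=\sum_jp_j\,a_j(\nabla u_j)^{\top}$, so $\int\|\nabla\bar q\|^2\ud\gamma_n\le2\rho^2\cE(p)$. Therefore
\[
\cE_*\le\cE(\tilde p)\le\cE(p)+\frac{t^2}2\Big(s_0\mathsf B(p)+|s_1-s_0|\rho^2\Big)+O(t^3)\big(1+\cE(p)\big),
\]
uniformly in $n$. Take the lower limit along the sequence \eqref{seqA} and divide by $t^2$. Letting $t\to0$ and then $\omega\to0$ gives
\begin{equation}\label{seqB}
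\liminf\mathsf B(p)\ge0 .
\end{equation}

\emph{Step 3: the sum of squares.} Let $F=\sum_jp_j\nabla u_j(\nabla u_j)^{\top}$. Differentiating $\sum_jp_j=1$ twice gives $\sum_jp_j\nabla^2u_j=-F$. Splitting a second moment into squared mean and variance, we get
\[
\sum_jp_j\|\nabla^2u_j\|^2=\|F\|^2+\frac12\sum_{j,l}p_jp_l\|\nabla^2(u_j-u_l)\|^2 .
\]
Expanding the Frobenius norms gives
\begin{gather*}
\|F\|^2=\sum_{j,l}p_jp_l(\nabla u_j\cdot\nabla u_l)^2,\qquad\|U\|^2=\sum_{j,l}p_jp_l(a_j\cdot a_l)^2,\\
\|\nabla\bar q\|^2=\sum_{j,l}p_jp_l(a_j\cdot a_l)(\nabla u_j\cdot\nabla u_l).
\end{gather*}
Hence $\mathsf A(p)+\mathsf B(p)=-\mathsf S(p)$. Since $\mathsf S\ge0$, \eqref{seqA} and \eqref{seqB} force $\mathsf S(p)\to0$.
\end{proof}

The dimension may grow along this sequence, so we pass to the limit in law.

\begin{lemma}\label{lem:limit}
If $\mathsf S(p)\to0$ along a sequence of soft partitions, then $\liminf\cE(p)\ge\cC(\nu)$.
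\end{lemma}
\begin{proof}
Pass to a subsequence that realizes the lower limit. Below, $R$ is large, $o(1)$ refers to the limit along the sequence with $R$ fixed, and constants depend only on the $q_j$ and $w_j$. Let $v=(u_j-u_k)_{j<k}$. This map takes values in $\R^{k-1}$, and $p$ is a fixed continuous function of it.

\emph{Step 1: tightness.} The term $l=j$ in \eqref{remainder} shows that $h=\max(u_j,-R)$ satisfies $\int|\nabla h|^2\ud\gamma_n\le\rho^2+o(1)$. Since $p_j\le1$ has mean $w_j$, we have $\gamma_n\{p_j\ge w_j/2\}\ge w_j/2$. The Poincar\'e inequality now gives
\[
\frac{w_j}2\Big(R+\log\frac{w_j}2\Big)^2\gamma_n\{u_j\le-R\}\le\Var(h)\le\rho^2+o(1).
\]
All the $u_j$ are negative, so it follows that
\begin{equation}\label{tight}
\gamma_n\{|v|\ge R\}\le CR^{-2}+o(1).
\end{equation}
Along a further subsequence, $v$ converges in law to some $v_\infty$.

\emph{Step 2: the limit is Gaussian.} Let $K$ be the Gram matrix of the vectors $q_j-q_k=a_j-a_k$, $j<k$. On $\{|v|\le2R\}$ all the $p_j$ are bounded below by a positive constant depending only on $R$ and $k$. So \eqref{remainder} gives
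\begin{equation}\label{local}
\int_{\{|v|\le2R\}}\Big(\|\nabla v(\nabla v)^{\top}-K\|^2+\|\nabla^2v\|^2+\sum_j\big(|\nabla u_j|^2-|a_j|^2\big)^2\Big)\ud\gamma_n=o(1).
\end{equation}
In particular, $\|\nabla v\|^2-\Tr K$ tends to zero in $L^2$ on this set.

Put $\zeta=\chi_R(v)$ and $B=\int\zeta\nabla v\ud\gamma_n$. The gradient of $\zeta\nabla v$ vanishes where $|v|>2R$, and its norm is at most $\|\nabla^2v\|+2R^{-1}\|\nabla v\|^2$. The Poincar\'e inequality, applied to each entry, yields
\[
\|\zeta\nabla v-B\|_{L^2(\gamma_n)}\le CR^{-1}+o(1).
\]
By \eqref{tight} and \eqref{local}, this implies
\[
BB^{\top}=\int\zeta^2\,\nabla v(\nabla v)^{\top}\ud\gamma_n+O(R^{-2})+o(1)=K+O(R^{-2})+o(1).
\]
Next, $\nabla(\zeta v)-\zeta\nabla v$ is supported in $\{R\le|v|\le2R\}$ and has norm at most $4\|\nabla v\|$. Its $L^2$ norm is thus at most $CR^{-1}+o(1)$, again by \eqref{tight} and \eqref{local}. A second use of the Poincar\'e inequality gives
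\[
\|\zeta v-b-Bx\|_{L^2(\gamma_n)}\le CR^{-1}+o(1),\qquad b=\int\zeta v\ud\gamma_n .
\]
The vector $b+Bx$ has law $N(b,BB^{\top})$, and $\zeta v=v$ outside the event in \eqref{tight}. For each $R$ we have $|b|\le2R$; let $b_R$ be a limit point of $b$. The last two displays show that the characteristic functions of $N(b_R,K)$ converge pointwise to that of $v_\infty$ as $R\to\infty$. Hence $v_\infty$ has law $N(c,K)$ for some $c\in\R^{k-1}$.

\emph{Step 3: the limiting energy.} Put $c_k=0$ and, for $g\in\R^d$,
\[
\phi(g)=\log\sum_je^{q_j\cdot g+c_j},\qquad p^*_j(g)=e^{q_j\cdot g+c_j-\phi(g)} .
\]
By Step 2, the law of $p$ under $\gamma_n$ converges to the law of $p^*$ under $\gamma_d$. In particular $\int p_j^*\ud\gamma_d=w_j$. By \eqref{local} and \eqref{tight},
\[
\int\sum_jp_j|\nabla u_j|^2\ud\gamma_n\ge\int\Tr U\ud\gamma_n-CR^{-2}-o(1).
\]
Both $\Tr U$ and $-\sum_jp_j\log p_j$ are bounded continuous functions of $p$. At $p^*$ they equal $\Delta\phi$ and $\phi-g\cdot\nabla\phi-\sum_jc_jp_j^*$, respectively. Since $\Delta\phi-g\cdot\nabla\phi$ has Gaussian mean zero,
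\[
\liminf\cE(p)\ge\int\phi\ud\gamma_d-\sum_jc_jw_j .
\]
Finally, $q_j\cdot g\le\phi(g)-c_j$ for all $j$ and $g$. Integrating this against any coupling of $\gamma_d$ and $\nu$ shows that the right side is at least $\cC(\nu)$.
\end{proof}

\begin{remark}
The ingredients have precedents. The energy \eqref{energy} is a multi-phase functional of Modica--Mortola type \cite{Baldo}. Variational proofs of Gaussian isoperimetry appear in \cite{BBJ,MN}, and perturbations that are odd in a spare coordinate are used in \cite{MN2}. The tilt $1+z_j$ is one step of Eldan's stochastic localization \cite{Eldan}. Deducing normality from a small Hessian is the idea of second-order Poincar\'e inequalities \cite{Chatterjee}. For $n=d$, Proposition~\ref{prop:soft} is a relative of the projected logarithmic Sobolev inequality introduced in \cite{CLP}.
\end{remark}

\subsection{From soft partitions to maps}\label{sec:limit}

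\begin{proof}[Proof of Theorem~\ref{thm:main}]
The equality is Lemma~\ref{lem:brenier}. For the inequality, suppose first that $T$ is smooth with compact support. We blur its output by a noise adapted to its Jacobian. Fix $\delta>0$ and let
\[
\Sigma(x)=\big(\nabla T(\nabla T)^{\top}+\delta^2I\big)^{1/2}.
\]
This matrix field is smooth, positive definite, and constant outside a compact set. Let $X\sim\gamma_n$ and $0<\epsilon<1$. Given $X=x$, let $Z$ have the density $\varphi_x$ of $N(T(x),\epsilon\Sigma(x))$. The Fisher information of this Gaussian family is
\begin{equation}\label{fisher}
\int\frac{|\nabla_x\varphi_x(z)|^2}{\varphi_x(z)}\ud z=\frac1\epsilon\Tr\big((\nabla T)^{\top}\Sigma^{-1}\nabla T\big)+\frac12\sum_{i=1}^n\Tr\big((\Sigma^{-1}\partial_i\Sigma)^2\big)\le\frac{\Tr\Sigma}\epsilon+C,
\end{equation}
where $C$, here and below, does not depend on $\epsilon$.

Take a closed ball of radius at least $2$ that contains the range of $T$, and an $\epsilon$-net $y_1,\dots,y_k$ in it with $k\le(C/\epsilon)^d$. Project $Z$ onto the ball, and let $y_J$ be the nearest net point, with ties broken by index. Then
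\begin{equation}\label{round}
|y_J-T(X)|\le|Z-T(X)|+\epsilon .
\end{equation}
Put $p_j(x)=\mathbb P(J=j\mid X=x)$. This is the integral of $\varphi_x$ over a fixed set of positive measure. It is therefore smooth, positive, and constant outside a compact set. So $p$ is a soft partition with weights $w_j=\mathbb P(J=j)$.

We apply Proposition~\ref{prop:soft} with $q_j=y_j/\epsilon$. By the Cauchy--Schwarz inequality, $\sum_j|\nabla p_j|^2/p_j$ is at most the left side of \eqref{fisher}. By \eqref{round}, $\epsilon^2\Tr U\le(\sqrt{\epsilon\Tr\Sigma}+\epsilon)^2$. The entropy is at most $\log k$. Multiplying the inequality by $\epsilon$, we obtain
\[
\cC(\mathrm{Law}\,y_J)\le\frac12\int\Big(\Tr\Sigma+C\epsilon+\big(\sqrt{\Tr\Sigma}+\sqrt\epsilon\big)^2\Big)\ud\gamma_n+\epsilon\log k .
\]
Let $\epsilon\to0$. By \eqref{round} and \eqref{lip},
\[
\cC(T_\sharp\gamma_n)\le\int\Tr\Sigma\ud\gamma_n\le\cN(T)+d\,\delta .
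\]
As $\delta$ is arbitrary, the inequality holds for smooth compactly supported maps.

For general $T$, the product rule gives $\cN(\chi_RT)\le\cN(T)+2R^{-1}\|T\|_{L^1(\gamma_n)}$. By convexity of the nuclear norm, the mollifications of the compactly supported map $\chi_RT$ have nuclear variation at most $\cN(\chi_RT)+o(1)$. So there are smooth compactly supported maps $T_i\to T$ in $L^2(\gamma_n)$ with $\limsup\cN(T_i)\le\cN(T)$. We conclude by \eqref{lip}.
\end{proof}

\section{Guarantees for learned maps}\label{sec:learn}

From now on $d=n$, unless stated otherwise.

\subsection{An objective without transport cost and its consistency}

Consider any loss that depends on a generator only through its output law, and add a positive multiple of $\cN$. By Theorem~\ref{thm:main}, replacing the generator by the Brenier map with the same law never increases the total. For the DeepParticle loss this gives an exact penalty like \eqref{dpot}. For $0<\lambda<1$, define
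\[
Q(T)=\frac\lambda{\sqrt{2n}}\,\cN(T)+W_2(T_\sharp\gamma_n,\nu),\qquad T\in L^2(\gamma_n;\R^n)\cap BV_{\rm loc}.
\]
This objective never compares $T(x)$ with $x$, and it is invariant under orthogonal changes of the input. The next statement, proved in Appendix~\ref{app}, shows that for regular targets this is the only ambiguity.

\begin{proposition}\label{prop:eq}
Let $\nu\in\mathcal P_2(\R^n)$ have Brenier map $\bar T=\nabla\psi$ from $\gamma_n$, with $\psi\in C^2(\R^n)$ and $\nabla^2\psi$ positive definite everywhere. If $T\in W^{1,1}_{\rm loc}(\R^n;\R^n)$ satisfies $T_\sharp\gamma_n=\nu$ and $\cN(T)=\cN(\bar T)$, then $T=\bar T\circ O$ a.e.\ for an orthogonal matrix $O$.
\end{proposition}

\begin{theorem}\label{thm:cons}
For every $\nu\in\mathcal P_2(\R^n)$ and $\lambda\in(0,1)$, the Brenier map $\bar T$ minimizes $Q$, and every minimizer sends $\gamma_n$ exactly to $\nu$. If $\psi$ is as in Proposition~\ref{prop:eq}, the minimizers in $W^{1,1}_{\rm loc}$ are precisely the maps $\bar T\circ O$ with $O$ orthogonal.
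\end{theorem}
\begin{proof}
Theorem~\ref{thm:main} and \eqref{lip} give
\[
Q(T)\ge\frac\lambda{\sqrt{2n}}\,\cC(\nu)+(1-\lambda)W_2(T_\sharp\gamma_n,\nu)=Q(\bar T)+(1-\lambda)W_2(T_\sharp\gamma_n,\nu).
\]
So $T$ is a minimizer if and only if $T_\sharp\gamma_n=\nu$ and $\cN(T)=\cN(\bar T)$. The maps $\bar T\circ O$ satisfy both conditions, and Proposition~\ref{prop:eq} gives the converse.
\end{proof}

The matrix $O$ can be removed after training. It is the orthogonal polar factor of $\int T(x)x^{\top}\ud\gamma_n=(\int\nabla^2\psi\ud\gamma_n)\,O$.

\subsection{A sharp bound on the Monge gap}

The Monge gap \cite{UC} of $T\in L^2(\mu;\R^n)$ is
\begin{equation}\label{gapdef}
\cM_\mu(T)=I_\mu(T)-W_2^2(\mu,T_\sharp\mu)=\max_{\pi\in\Gamma(\mu,\mu)}\int T(x)\cdot(x'-x)\ud\pi(x,x').
\end{equation}
For a square matrix $M$ put $\df(M)=\|M\|_*-\Tr M$. This function is nonnegative and subadditive, and it vanishes exactly on the symmetric positive semidefinite matrices. The \emph{Jacobian defect} of $T$ is
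\[
\cD_\mu(T)=\int\df(\nabla T)\ud\mu .
\]
The last expression in \eqref{gapdef} and the defect make sense for finite measures $\mu$. Both are homogeneous of degree one and nondecreasing in $\mu$. For $\cM$, monotonicity holds because a self-coupling of a smaller measure extends by putting the remaining mass on the diagonal.

We call $\mu$ \emph{$\alpha$-strongly log-concave} if it has a density $e^{-\alpha|x|^2/2-V(x)}$ with $V:\R^n\to(-\infty,\infty]$ convex.

\begin{theorem}\label{thm:gap}
Let $\mu$ be a probability measure, and let $T:\R^n\to\R^n$ be locally Lipschitz and in $L^2(\mu)$. Then
\begin{equation}\label{gapineq}
\cM_\mu(T)\le C_\mu\,\cD_\mu(T)
\end{equation}
in each of the following cases.
\begin{itemize}
\item[(i)] $\mu$ is $\alpha$-strongly log-concave with $\alpha>0$, and $C_\mu=1/\alpha$.
\item[(ii)] $a\mu_0\le\mu\le b\mu_0$ with $a>0$, where $\mu_0$ has a log-concave density supported in a ball of radius $r$, and $C_\mu=er^2b/(2a)$.
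\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1: the Gaussian.} If $T$ and $\nabla T$ grow at most polynomially, Theorem~\ref{thm:main} and integration by parts give
\[
\cM_{\gamma_n}(T)=\cC(T_\sharp\gamma_n)-\int x\cdot T\ud\gamma_n\le\cN(T)-\int\dv T\ud\gamma_n=\cD_{\gamma_n}(T).
\]

\emph{Step 2: the Gaussian restricted to a convex body $K$.} After a cutoff away from $K$, we may assume that $T$ is globally Lipschitz. Mollify $\operatorname{dist}(\cdot,K)$ with a kernel supported in the ball of radius $\delta$, and add $\delta^2|x|^2-2\delta$. The resulting function $f$ is smooth with positive definite Hessian. For small $\delta$, the set $K_\delta=\{f\le0\}$ contains $K$ and lies within distance $3\delta$ of it.

Let $h=\max(f,0)^2$ and $T_\Lambda=T+\Lambda\nabla h$ with $\Lambda>0$. Then $T_\Lambda=T$ on $K_\delta$, and $\nabla^2h$ is positive definite outside $K_\delta$. By monotonicity and Step 1,
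\[
\cM_{\gamma_n|_K}(T)\le\cM_{\gamma_n}(T_\Lambda)\le\int\df(\nabla T+\Lambda\nabla^2h)\ud\gamma_n .
\]
The integrand is at most $\df(\nabla T)$ by subadditivity. The nuclear norm is differentiable at each positive definite $H$, with gradient $I$. Hence $\df(M+\Lambda H)\to0$ as $\Lambda\to\infty$, for every $M$. By dominated convergence, the right side tends to $\int_{K_\delta}\df(\nabla T)\ud\gamma_n$. Letting $\delta\to0$ proves \eqref{gapineq} for $\gamma_n|_K$, with constant $1$.

\emph{Step 3: case (i).} By scaling we may take $\alpha=1$ and write $\mu=e^{-V}\gamma_n$. Let $K$ be a convex body in the interior of $\{V<\infty\}$, so that $V$ is continuous on $K$. For large $R$, apply Step 2 in $\R^{n+1}$ to the map $(x,s)\mapsto(T(x),0)$ and the convex body
\[
\{(x,s):x\in K,\ R+V(x)/R\le s\le2R\}.
\]
Both sides of the resulting inequality depend only on the marginal law of $x$. Divided by $\gamma_1([R,\infty))$, this marginal has density
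\[
\gamma_n(x)\,\frac{\gamma_1([R+V(x)/R,\,2R])}{\gamma_1([R,\infty))}=(1+o(1))\,e^{-V(x)}\gamma_n(x)
\]
uniformly on $K$ as $R\to\infty$. Monotonicity and homogeneity give \eqref{gapineq} for $\mu|_K$. Now let $K$ increase to the interior of $\{V<\infty\}$. The normalized restrictions of $\mu$ and their images under $T$ converge in $W_2$, because $x$ and $T$ are in $L^2(\mu)$. So the Monge gaps converge, and (i) follows.

\emph{Step 4: case (ii).} Let $x_0$ be the center of the ball, and let $\mu'=e^{-|x-x_0|^2/r^2}\mu_0$. This measure is $(2/r^2)$-strongly log-concave, and $a\mu'\le\mu\le eb\mu'$. Thus
\[
\cM_\mu(T)\le eb\,\cM_{\mu'}(T)\le\frac{er^2b}2\,\cD_{\mu'}(T)\le\frac{er^2b}{2a}\,\cD_\mu(T).\qedhere
\]
\end{proof}

\begin{remark}
Case (ii) covers every density bounded above and below on a convex body, which is the setting of the error analysis in \cite{DPOT}. The term called $\epsilon_2$ there satisfies, when $I_\mu(T)>0$,
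\[
\epsilon_2=\lambda\big(I_\mu(T)^{1/2}-W_2(\mu,T_\sharp\mu)\big)\le\lambda C_\mu\,\cD_\mu(T)\,I_\mu(T)^{-1/2}.
\]
Since $0\le\df(\nabla T)\le2n\operatorname{Lip}(T)$, an average over $N$ source samples estimates $\cD_\mu(T)$ without bias and with standard deviation at most $n\operatorname{Lip}(T)N^{-1/2}$. No transport plan or dual potential is needed.
\end{remark}

\subsection{Convergence bound}

We now combine Theorem~\ref{thm:gap} with the known stability argument for nearly optimal couplings \cite{Gigli,LN}.

\begin{theorem}\label{thm:conv}
Let $\mu$ and $T$ be as in Theorem~\ref{thm:gap}. Let $\nu\in\mathcal P_2(\R^n)$, and let $\bar T=\nabla\psi$ be the Brenier map from $\mu$ to $\nu$. Put $\tau=\sqrt2\,W_2(T_\sharp\mu,\nu)$, and let $\sigma^2$ be the trace of the covariance of $\mu$.
\begin{itemize}
\item[(i)] Along any sequence of maps with $\tau\to0$ and $\cD_\mu(T)\to0$, we have $T\to\bar T$ in $L^2(\mu)$.
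\item[(ii)] If $\psi$ is convex on $\R^n$ with $L$-Lipschitz gradient, then
\[
\|T-\bar T\|_{L^2(\mu)}\le\tau+\sqrt{2L\big(C_\mu\cD_\mu(T)+2\sigma\tau\big)} .
\]
\end{itemize}
\end{theorem}
\begin{proof}
By gluing, there are $X,X'\sim\mu$ such that $Y=\bar T(X')$ satisfies $\|Y-T(X)\|_{L^2}=\tau$. The pair $(X,Y)$ couples $\mu$ and $\nu$. Its cost exceeds the optimal cost by
\begin{equation}\label{excess}
\E[(X'-X)\cdot Y]\le\E[(X'-X)\cdot T(X)]+2\sigma\tau\le C_\mu\cD_\mu(T)+2\sigma\tau ,
\end{equation}
where we used \eqref{gapdef} and \eqref{gapineq}.

For (i), the set $\Gamma(\mu,\nu)$ is compact in $W_2$ and the optimal coupling is unique. So the law of $(X,Y)$ converges in $W_2$ to that of $(X,\bar T(X))$. Approximating $\bar T$ in $L^2(\mu)$ by bounded continuous maps gives $\E[Y\cdot\bar T(X)]\to\E|\bar T(X)|^2=\E|Y|^2$. Hence $\|Y-\bar T(X)\|_{L^2}\to0$.

For (ii), the convex conjugate $\psi^*$ satisfies $\psi(x)+\psi^*(y)-x\cdot y\ge|y-\nabla\psi(x)|^2/(2L)$. At $(X,Y)$ the left side has mean $\E[(X'-X)\cdot Y]$, because $\psi(X')+\psi^*(Y)=X'\cdot Y$. Now use \eqref{excess}.

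In both cases, the triangle inequality finishes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Linear maps and rotated Brenier maps}

For $T(x)=Mx$, the Brenier map to $T_\sharp\gamma_n$ is $g\mapsto(MM^{\top})^{1/2}g$. So $\cC(T_\sharp\gamma_n)=\|M\|_*$, and every linear map is an equality case of Theorem~\ref{thm:main}. The nuclear norm is therefore the smallest function of the Jacobian whose Gaussian average always dominates $\cC(T_\sharp\gamma_n)$.

Likewise, every Lipschitz map $\bar T\circ O$ gives equality in \eqref{gapineq} for $\mu=\gamma_n$. For $T(x)=-x$ both sides equal $2n$, so the constant $1/\alpha$ is sharp in every dimension.

\subsection{Two disjoint half discs}

Some convexity of the source is necessary in Theorem~\ref{thm:gap}. Take the source used in one of the experiments of \cite{DPOT}: the uniform measure on the two halves of a centered disc, moved apart symmetrically along $e_1$. Let $T$ be Lipschitz and equal to $-\operatorname{sign}(x_1)e_1$ on the support. Then $\cD_\mu(T)=0$. Taking $x'=-x$ in \eqref{gapdef} gives $\cM_\mu(T)\ge2\int|x_1|\ud\mu>0$.

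\subsection{Discrete targets and Gaussian multi-bubbles}

Let $q_1,\dots,q_k\in\R^d$ be distinct, with $d$ and $k$ arbitrary. For a partition $\Omega=(\Omega_j)$ of $\R^n$ into sets of locally finite perimeter, define
\[
\operatorname{Per}_q(\Omega)=\sum_{j<l}|q_j-q_l|\int_{\partial^*\Omega_j\cap\partial^*\Omega_l}\gamma_n\ud\mathcal H^{n-1},
\]
where $\partial^*$ is the reduced boundary. The Brenier map from $\gamma_d$ to $\sum_jw_j\delta_{q_j}$ equals $q_j$ a.e.\ on the Laguerre cell
\[
L_j=\{g\in\R^d:q_j\cdot g+c_j\ge q_l\cdot g+c_l\text{ for all }l\},
\]
where the constants $c_j$ are such that $\gamma_d(L_j)=w_j$.

\begin{corollary}\label{cor:bubble}
If $\gamma_n(\Omega_j)=w_j>0$ for all $j$, then $\operatorname{Per}_q(\Omega)\ge\operatorname{Per}_q\big((L_j)_j\big)$. For $n\ge d$, equality is attained by the cells $L_j\times\R^{n-d}$.
\end{corollary}
\begin{proof}
Let $T=\sum_jq_j\mathbf 1_{\Omega_j}$. By the structure theorem for partitions \cite[Section 4.4]{AFP}, $DT$ is carried by the interfaces. On $\partial^*\Omega_j\cap\partial^*\Omega_l$ its density with respect to $\mathcal H^{n-1}$ is $(q_j-q_l)\mathbf n^{\top}$, with $\mathbf n$ the inner unit normal of $\Omega_j$. This matrix has nuclear norm $|q_j-q_l|$, so $\cN(T)=\operatorname{Per}_q(\Omega)$. The same computation applies to $\bar T$, and Theorem~\ref{thm:main} gives the claim.
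\end{proof}

For $k=2$ this is the Gaussian isoperimetric inequality. When the $q_j$ are the vertices of a regular simplex in $\R^{k-1}$, all tensions are equal and $(L_j)$ is a simplicial cluster. This is the multi-bubble inequality of \cite{MN}; that paper also proves uniqueness of the minimizer, which we do not recover. Any three positive tensions that satisfy the triangle inequality are distances in the plane. So the corollary determines the least perimeter for three cells in $\R^n$, $n\ge2$, for all such tensions and all volumes.

\section{Conclusion and future work}\label{sec:end}

For a Gaussian source, the map of least transport cost is also a map of least nuclear variation. This gives a second exact objective for learning OT maps with unconstrained networks. It also reduces the Monge gap of a trained network to an average of its Jacobians, and it places the Gaussian multi-bubble inequality within optimal transport.

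Several questions remain. We have classified the equality cases only for Sobolev maps with $d=n$ and a regular Brenier potential. Theorem~\ref{thm:conv} still contains the fit $W_2(T_\sharp\mu,\nu)$, which must be estimated by other means. Finally, our guarantees concern minimizers and the certification of a given map. They do not address whether gradient training reaches a small value of $Q$ or $\cD_\mu$.

\appendix
\section{Supplementary proof: the equality case}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:eq}]
The map $\bar T$ is a $C^1$ diffeomorphism onto an open set $\Omega$ with $\nu(\Omega)=1$. So $S=\bar T^{-1}\circ T$ is defined a.e.\ and preserves $\gamma_n$. Write $H=\nabla^2\psi$ and $\Sigma=(\nabla T(\nabla T)^{\top})^{1/2}$. Expectations are Gaussian integrals.

\emph{Step 1: bending the target.} For $b\in C_c^\infty(\Omega)$, consider the map $T_t=(T,\,t\,b(T))$ into $\R^{n+1}$, and put $\beta=\nabla b(T)$. At almost every point, the polar decomposition gives $\nabla T=\Sigma^{1/2}\cdot\Sigma^{1/2}O'$ with $O'$ orthogonal. The inequality $\|AB\|_*\le\frac12(\|A\|^2+\|B\|^2)$, with $B=\Sigma^{1/2}O'$, then yields
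\begin{equation}\label{upper}
\cN(T_t)\le\cN(T)+\frac{t^2}2\,\E[\beta^{\top}\Sigma\beta].
\end{equation}

To bound the maximal correlation from below, fix $v\in C_c^\infty(\R^n;\R^n)$. The vector field
\[
V(g,s)=\big(s\,v(g),\ \dv v(g)-g\cdot v(g)\big)
\]
satisfies $\dv(\gamma_{n+1}V)=0$. Its flow $\Psi_t$ exists for all time and preserves $\gamma_{n+1}$. For $|t|\le1$,
\[
\Psi_t(g,s)=(g,s)+tV+\frac{t^2}2(V\cdot\nabla)V+O\big(|t|^3(1+|s|)^3\big).
\]
The vector $(\bar T(g),t\,b(\bar T(g)))$ has the law of $T_t$, and we couple it with $\Psi_t(g,s)$. In the expansion of their inner product, the terms of order $t$ are odd in $s$ and have mean zero. For the terms of order $t^2$, view $\psi$ as a function on $\R^{n+1}$ and integrate by parts:
\[
\E[\nabla\psi\cdot(V\cdot\nabla)V]=-\E[v^{\top}Hv],\qquad
\E[b(\bar T)(\dv v-g\cdot v)]=-\E[\nabla b(\bar T)^{\top}Hv].
\]
Therefore
\begin{equation}\label{lower}
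\cC\big((T_t)_\sharp\gamma_n\big)\ge\cC(\nu)-t^2\,\E[\nabla b(\bar T)^{\top}Hv]-\frac{t^2}2\,\E[v^{\top}Hv]+O(|t|^3).
\end{equation}
Combine \eqref{upper} and \eqref{lower} with Theorem~\ref{thm:main} and $\cN(T)=\cC(\nu)$, and let $t\to0$. Then let $v$ tend uniformly, within a fixed compact set, to $-\nabla b\circ\bar T$. Since $T=\bar T\circ S$ and $S$ preserves $\gamma_n$, we obtain
\begin{equation}\label{form}
\E\big[\nabla b(T)^{\top}\big(\Sigma-H(S)\big)\nabla b(T)\big]\ge0\qquad\text{for all }b\in C_c^\infty(\Omega).
\end{equation}

\emph{Step 2: a pointwise identity.} Let $\eta\in C_c^\infty(\Omega)$ and $z\in\R^n$. Apply \eqref{form} to $\omega^{-1}\eta(y)\sin(\omega z\cdot y)$ and to $\omega^{-1}\eta(y)\cos(\omega z\cdot y)$, add the results, and let $\omega\to\infty$. This gives $\E[\eta(T)^2z^{\top}(\Sigma-H(S))z]\ge0$. Hence $\E[\Sigma\mid T]-H(S)$ is positive semidefinite. Its trace has mean $\cN(T)-\cN(\bar T)=0$, so
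\[
\E[\Sigma\mid T]=H(S).
\]
In particular, $M=H(S)^{-1/2}\,\Sigma\,H(S)^{-1/2}$ satisfies $\E\Tr M=n$.

\emph{Step 3: $S$ is orthogonal.} The map $S$ is approximately differentiable a.e., with $\nabla S=H(S)^{-1}\nabla T$. Thus $|\det\nabla S|=\det M$. By the area formula, all Borel subsets $A$ of a fixed set of full measure satisfy
\[
\gamma_n(A)\le\gamma_n(S(A))\le\int_A\gamma_n(S(x))\,|\det\nabla S(x)|\ud x .
\]
So $\gamma_n(x)\le\gamma_n(S(x))\det M$ a.e., and therefore
\[
\tfrac12\big(|S|^2-|x|^2\big)\le\log\det M\le\Tr M-n .
\]
Both outer terms have mean zero, so both inequalities are equalities a.e. The second then forces $M=I$. This means $\Sigma=H(S)$, that is, $\nabla S(\nabla S)^{\top}=I$.

The map $\chi_R(S)S$ is the composition of $T$ with a map in $C^1_c(\Omega;\R^n)$. It is therefore weakly differentiable, and its gradient is bounded uniformly in $R$. Letting $R\to\infty$ shows that $\nabla S$ is also the weak gradient of $S$. Each coordinate $S_i$ has mean zero and $\Var(S_i)=1=\E|\nabla S_i|^2$. By the equality case of the Poincar\'e inequality, $S$ is linear. Hence $S(x)=Ox$ with $O$ orthogonal.
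\end{proof}

\end{document}
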